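\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{algorithm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
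\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Convergence for the\\ Zeroth-order Stochastic Cubic Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns finite-sum minimization over $\R^n$ from function values, when each summand has a Hessian of rank at most $r$. Liu, Peng, Wang and Yu showed that a cubic Newton method, with Hessians recovered by trace norm minimization, reaches a second-order $\eta$-stationary point after $\mathcal{O}(n\eta^{-7/2})+\widetilde{\mathcal{O}}(n^2r^2\eta^{-5/2})$ evaluations. We give a short and self-contained proof of their theorem, including the matrix recovery guarantee that they quote from other work. The main observation is that every rank-one test matrix is the mean of the measurement matrix times an explicit bounded weight. Exact recovery then follows from one scalar Chernoff bound on a net of the sphere. Convergence follows from one pathwise inequality.
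\end{abstract}

\section{Introduction}

We consider the problem
\begin{align}
\min_{\x\in\R^n}F(\x):=\frac1N\sum_{\xi=1}^N f(\x;\xi), \label{eq:obj}
\end{align}
in which the summands may be nonconvex and only their values can be queried.

\subsection{Low-rank Hessians in Zeroth-order Optimization}

In linear and logistic regression, each $\nabla^2f(\x;\xi)$ has rank at most one, even when $\nabla^2F(\x)$ has full rank. \citet{liu} exploit structure of this kind. They reconstruct each sampled Hessian from a few random finite differences, average the reconstructions, and take a cubic Newton step. Their main result (Theorem~4 there) says that, conditionally on an event of high probability, a randomly chosen iterate is second-order $\eta$-stationary in expectation.

\subsection{The Key Question}

Two substantial results lie behind that theorem. One is exact recovery from rank-one measurements, which is quoted from \citet{wang} and \citet{kueng}. The other is a semidefinite condition satisfied by global minimizers of the cubic model, which \citet{liu} derive by duality and $\Gamma$-convergence. This suggests the following question.
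\begin{quote}
\textit{Can the whole theorem, recovery included, be obtained from scalar probability estimates and ordinary calculus?} \textbf{(Q)}
\end{quote}
We show that it can.

\subsection{Our Approach}

\subsubsection{Low-rank Hessian Estimation}

The theorem allows $\widetilde{\mathcal O}(nr^2)$ measurements per Hessian. With this budget, the probabilistic argument needs to look only at matrices of rank one. Let $A$ be the random measurement matrix and $W$ a rank-one test matrix. We write down a bounded function $\phi$ with
\[
\E\big[\phi(\ip AW)\,A\big]=W .
\]
The corresponding sample mean is a combination of the measurement matrices, and it lies within $1/(10r)$ of $W$ in spectral norm. A matrix $Z$ that is invisible to the measurements is therefore nearly orthogonal to every $W$. This gives $5r\|Z\|\le\|Z\|_1$, and recovery follows from the triangle inequality.

\subsubsection{Zeroth-order Stochastic Cubic Newton Method}

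We express the estimation error as a length and add it to the length of the step. This one number controls the new gradient and the new Hessian, and its cube is bounded by a telescoping term plus noise. About the cubic model we use only the usual first- and second-order necessary conditions, and a comparison of the step $\s$ with $-\s$.

\subsection{Prior Arts}

Several proofs of recovery from rank-one measurements are known. \citet{wang} treat spherical measurements as operators on the tangent space at the unknown matrix. They bound operator moments of every order and apply a matrix Bernstein inequality. \citet{kueng} use the small-ball theorem of Koltchinskii and Mendelson, together with anti-concentration and a width estimate for descent cones. The closest argument to ours is that of \citet{cai}. They bound the $\ell_1$ norm of the measurements from both sides, uniformly over matrices whose rank is a multiple of $r$, and then show that such bounds imply recovery. They handle symmetric measurements by taking pairwise differences. The last two papers reach the optimal order $nr$. The convergence theorem does not need that order, and we do not reprove it. In exchange, we need no tangent spaces, no empirical process theory, no covering of rank-$r$ matrices, and no moment estimates for Gaussian forms of rank above one.

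The ideas that we combine have earlier sources. Null space conditions for the trace norm are studied by \citet{rxh}, and the splitting in Step~3 of our recovery proof is a form of the one in \citet{rfp}. Certifying such a condition by combinations of the measurements is the idea behind the verifiable conditions of \citet{jn} and \citet{jkn}. Sign weights come from one-bit compressed sensing \citep{pv}, and \citet{fs} use them in a thresholding algorithm for rank-one projections. Truncated weights appear in the PhaseLift certificate of \citet{cl}.

The complexity analysis of cubic regularization is due to \citet{np}. \citet{chayti} base the stochastic theory on a one-step inequality, assembled from separate lemmas on descent, gradient and curvature, and on a matrix moment bound. Our Lemma~\ref{lem:step} is a compressed form of that inequality. It is known that local optimality conditions for the model suffice in such arguments (e.g., \citealp{abbc}). The fourth-moment expansion in Lemma~\ref{lem:moment} follows \citet{liu}, with a symmetrization added.

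\subsection{Summary of Contributions}

\begin{itemize}
\item We prove Theorem~4 of \citet{liu} for the same algorithm, under the same assumptions, and with the same constants in the conclusion. One argument covers both measurement schemes. The proof occupies Section~\ref{sec:analysis} and uses none of the results cited above.
\item The proof needs smaller parameters than the original statement. The Hessian batch has order $r/\eta$ in place of $n/\eta$, and the logarithm in the number of measurements is additive. Both complexity bounds announced by \citet{liu} follow. We do not claim the best rates, since the heavier tools of \citet{cai} and \citet{chayti} give a better dependence on $r$.
\end{itemize}

\section{Notations and Conventions}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_F$ for the Frobenius norm. The inner product $\ip XY=\operatorname{tr}(X^\top Y)$ satisfies $|\ip XY|\le\|X\|\|Y\|_1$. The data index $\xi$ is uniform on $\{1,\dots,N\}$; any law with $\E\nabla f=\nabla F$ and $\E\nabla^2f=\nabla^2F$ would serve equally well. We fix $K=10^7$ and make no attempt to optimize it. The following assumptions are in force throughout, for all $\x,\y\in\R^n$.

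\begin{assumption}\label{as:lip}
For every $\xi$, $\|\nabla^2f(\x;\xi)-\nabla^2f(\y;\xi)\|\le L_2\|\x-\y\|$, where $L_2>0$.
\end{assumption}

\begin{assumption}\label{as:rank}
For every $\xi$, the rank of $\nabla^2f(\x;\xi)$ is at most $r$, where $1\le r\le n$.
\end{assumption}

\begin{assumption}\label{as:var}
$\E\|\nabla f(\x;\xi)-\nabla F(\x)\|^2\le\sigma_1^2$ and $\E\|\nabla^2f(\x;\xi)-\nabla^2F(\x)\|^4\le\tau_2^4$.
\end{assumption}

\section{The Algorithm Procedure and Main Results}

We recall the method of \citet{liu} and state the results. The proofs are in Section~\ref{sec:analysis}.

\subsection{Low-rank Hessian Estimation}

Fix $\x$ and $\xi$, and abbreviate $f=f(\cdot;\xi)$ and $H=\nabla^2f(\x)$. A measurement is a pair $(A,b)$, in which $A$ belongs to a matrix space $V$ and $b$ approximates $\ip AH$. There are two options.
\begin{itemize}
\item \textbf{Option 1 (spherical).} Here $V=\R^{n\times n}$ and $A=\bu\bv^\top$, with $\bu,\bv$ independent and uniform on the unit sphere, and
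\[
b=\frac{f(\x+\delta\bu+\delta\bv)-f(\x+\delta\bu-\delta\bv)-f(\x-\delta\bu+\delta\bv)+f(\x-\delta\bu-\delta\bv)}{4\delta^2}.
\]
\item \textbf{Option 2 (Gaussian).} Here $V$ is the space of symmetric matrices, $A=\ba\ba^\top$ with $\ba\sim\mathcal N(\mathbf 0,I_n)$, and $b=\big(f(\x+\delta\ba)+f(\x-\delta\ba)-2f(\x)\big)/\delta^2$.
\end{itemize}
We call the vectors $\bu,\bv,\ba$ \emph{directions}. From $M$ independent measurements, $H$ is estimated by a solution of
\begin{align}
\min_{X\in V}\|X\|_1\quad\text{subject to}\quad\sum_{j=1}^M\big(\ip{A_j}X-b_j\big)A_j=0. \label{eq:program}
\end{align}
For Option~1, which is the option analyzed by \citet{liu}, this is exactly their program.\footnote{For Option~2 they display only the average of the $M$ scalar equations. One equation cannot determine $H$, so we impose all of them, as in the result of \citet{kueng} that they invoke. Restricting to symmetric $X$ changes nothing: symmetrization preserves the constraints and does not increase $\|X\|_1$, and the cubic model sees only the symmetric part.}

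\begin{remark}\label{rem:delta}
The theorem of \citet{liu} is stated under the convention that finite differences equal their limits as $\delta\to0$ (their Remark~1). We adopt the same convention, so $b_j=\ip{A_j}H$. Appendix~\ref{app:delta} shows that it can be dropped for all sufficiently small $\delta>0$.
\end{remark}

Taking the inner product of the constraint with $X-H$ gives $\sum_j\ip{A_j}{X-H}^2=0$. The feasible set of \eqref{eq:program} is therefore $H+\cZ$, where
\[
\cZ:=\{Z\in V:\ \ip{A_j}Z=0\text{ for }j=1,\dots,M\}.
\]

\begin{theorem}[Recovery]\label{thm:recovery}
Let $\beta\in(0,1)$ and $M\ge\min\{Kr^2(n+\log(1/\beta)),\,n^2\}$. Under either option, with probability greater than $1-\beta$,
\begin{align}
5r\|Z\|\le\|Z\|_1\qquad\text{for all }Z\in\cZ. \label{eq:flat}
\end{align}
Whenever \eqref{eq:flat} holds, every symmetric $H$ of rank at most $r$ satisfies
\begin{align}
\|H+Z\|_1\ge\|H\|_1+r\|Z\|\qquad\text{for all }Z\in\cZ, \label{eq:sharp}
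\end{align}
and so $H$ is the only minimizer of the trace norm on $H+\cZ$.
\end{theorem}

\subsection{Zeroth-order Stochastic Cubic Newton Method}

The method is given in Algorithm~\ref{alg}. All data indices and directions are drawn independently, and ties between minimizers are broken by a fixed measurable rule.

\begin{algorithm}[ht]
\caption{The method of \citet{liu}}\label{alg}
\textbf{Input:} $\x_0$, $\alpha$, $\delta$, and positive integers $T,m_1,m_2,M$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item Draw $m_1$ data indices. For each of them form the vector with entries
$\big(f(\x_t+\delta\mathbf e_k;\xi)-f(\x_t-\delta\mathbf e_k;\xi)\big)/(2\delta)$, $k=1,\dots,n$. Let $\g_t$ be the average of these vectors.
\item Draw $m_2$ data indices. For each of them take $M$ new measurements at $\x_t$ and solve \eqref{eq:program}. Let $\wh H_t$ be the average of the solutions.
\item Set $\x_{t+1}=\x_t+\s_t$, where $\s_t$ minimizes
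$\psi_t(\s):=\ip{\g_t}\s+\frac12\ip\s{\wh H_t\s}+\frac\alpha6\|\s\|^3$.
\end{enumerate}
\textbf{Output:} $\x_{R+1}$, with $R$ drawn independently and uniformly from $\{0,\dots,T-1\}$.
\end{algorithm}

Replacing $\wh H_t$ by its symmetric part does not change $\psi_t$, so we take $\wh H_t$ to be symmetric.

\begin{theorem}[Convergence]\label{thm:main}
Let Assumptions~\ref{as:lip}--\ref{as:var} hold, let $F^*:=\inf F>-\infty$, and let $\eta,\beta\in(0,1)$. Run Algorithm~\ref{alg} with either option, with $\alpha=L_2$, and with
\begin{align}
\begin{gathered}
T\ge\frac{144\sqrt{L_2}\,(F(\x_0)-F^*)}{\eta^{3/2}},\qquad
m_1\ge\frac{K\sigma_1^2}{\eta^2},\qquad
m_2\ge\frac{Kr\tau_2^2}{\eta L_2},\\
M\ge\min\Big\{Kr^2\Big(n+\log\frac{Tm_2}\beta\Big),\,n^2\Big\}.
\end{gathered}\label{eq:para}
\end{align}
Then there is an event $\cE$ with $\Pr(\cE)>1-\beta$ such that
\begin{align}
\max\Big\{\sqrt{\E\big[\|\nabla F(\x_{R+1})\|\,\big|\,\cE\big]},\
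-\frac2{3\sqrt{L_2}}\E\big[\lambda_{\min}(\nabla^2F(\x_{R+1}))\,\big|\,\cE\big]\Big\}\le\sqrt\eta. \label{eq:goal}
\end{align}
\end{theorem}

\begin{remark}[The original statement]
Theorem~4 of \citet{liu} asserts \eqref{eq:goal} for $\alpha=L_2$, for $T$ and $m_1$ of the orders in \eqref{eq:para}, and for
\[
m_2\asymp\frac n{\eta L_2},\qquad M\asymp nr^2\,\ell\log n,\qquad\text{where }\ell=\log\frac{2nT}{\beta\eta L_2}.
\]
As usual, the implied constants are sufficiently large and absorb the noise levels, and logarithmic factors are taken to be at least $1$. These choices satisfy \eqref{eq:para}. Indeed $r\le n$, and $\log(Tm_2/\beta)\le\ell+\mathcal O(1)$, so that $n+\log(Tm_2/\beta)=\mathcal O(n\ell)$. Thus Theorem~\ref{thm:main} contains their theorem.
\end{remark}

\begin{remark}[Function evaluations]
The algorithm makes at most $T(2nm_1+4Mm_2)$ evaluations. For the smallest parameters allowed by \eqref{eq:para}, this is $\mathcal O(n\eta^{-7/2})+\mathcal O(rM\eta^{-5/2})$. The second term is both $\widetilde{\mathcal O}(nr^3\eta^{-5/2})$ and $\mathcal O(n^2r\eta^{-5/2})$. Either option therefore meets both Hessian costs announced by \citet{liu}, namely $\widetilde{\mathcal O}(n^2r^2\eta^{-5/2})$ and $\mathcal O(n^2r\eta^{-5/2})$.
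\end{remark}

\section{Algorithm Analysis}\label{sec:analysis}

\subsection{Gradient and Hessian Estimation}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Rescaling the directions does not change $\cZ$, so we take them to be standard Gaussian in both options. For a fixed nonzero $Z\in V$, the quantity $\ip AZ$ is a nonzero polynomial in the directions, and is almost surely nonzero. Each measurement thus lowers $\dim\cZ$ until it reaches $0$, which gives \eqref{eq:flat} when $M\ge n^2$. Assume now that $M\ge Kr^2(n+\log(1/\beta))$.

\medskip\noindent\emph{Step 1: test matrices and weights.}
Let $\cC$ be a maximal set of unit vectors with pairwise distances above $1/4$. Every unit vector is within $1/4$ of $\cC$. The balls of radius $1/8$ around the points of $\cC$ are disjoint and lie in a ball of radius $9/8$, so $|\cC|\le9^n$. Define
\begin{align*}
\text{Option 1:}\quad&\cW=\{\p\q^\top:\p,\q\in\cC\}, &&\phi(z)=\tfrac\pi2\sign z;\\
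\text{Option 2:}\quad&\cW=\{\p\p^\top:\p\in\cC\}, &&\phi(z)=1-\sqrt e\,\cos\sqrt z\quad(z\ge0).
\end{align*}
For $X\in V$ we have $\|X\|=|\p^\top X\q|$ for some unit vectors $\p,\q$, with $\p=\q$ in Option~2. Rounding $\p$ and $\q$ to $\cC$ changes this value by at most $\|X\|/2$. Hence
\begin{align}
\|X\|\le2\max_{W\in\cW}|\ip WX|\qquad(X\in V). \label{eq:net}
\end{align}
In both options $|\phi|\le3$, and
\begin{align}
\E\big[\phi(\ip AW)\,A\big]=W\qquad(W\in\cW). \label{eq:identity}
\end{align}
In Option~1, this is the product of $\E[\sign(\bu^\top\p)\bu]=\sqrt{2/\pi}\,\p$ and the same identity for $\bv$ and $\q$. In Option~2, write $\ba=\gamma\p+\ba^\perp$, where $\gamma\sim\mathcal N(0,1)$ is independent of $\ba^\perp\perp\p$. The left side of \eqref{eq:identity} becomes
\[
\E[\gamma^2\phi(\gamma^2)]\,\p\p^\top+\E[\phi(\gamma^2)]\,(I-\p\p^\top).
\]
The formula $\E\cos(\theta\gamma)=e^{-\theta^2/2}$ and its second derivative at $\theta=1$ give $\E\cos\gamma=e^{-1/2}$ and $\E[\gamma^2\cos\gamma]=0$. The two coefficients are therefore $1$ and $0$.

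\medskip\noindent\emph{Step 2: a Chernoff bound.}
Put $Y_W:=\frac1M\sum_{j=1}^M\phi(\ip{A_j}W)A_j$. Fix $W,W'\in\cW$ and let $\zeta:=\frac1{12}\phi(\ip AW)\ip A{W'}$. Since $W'$ has rank one, $\ip A{W'}$ is a product $\gamma_1\gamma_2$ of two standard normal variables, possibly equal. So $|\zeta|\le(\gamma_1^2+\gamma_2^2)/8$, and convexity gives $\E e^{|\zeta|}\le\E e^{\gamma_1^2/4}=\sqrt2$. For $|\lambda|\le1$, the exponential series yields
\[
\E e^{\lambda\zeta}\le1+\lambda\E\zeta+\lambda^2\,\E\big[e^{|\zeta|}-1\big]\le e^{\lambda\E\zeta+\lambda^2}.
\]
By \eqref{eq:identity}, $\frac1{12}\ip{Y_W-W}{W'}$ is the average of $M$ independent copies of $\zeta-\E\zeta$. Markov's inequality with $\lambda=\pm1/(480r)$ now gives
\[
\Pr\Big(|\ip{Y_W-W}{W'}|>\frac1{20r}\Big)\le2e^{-M/(480r)^2}\le2e^{-10n}\beta .
\]
There are at most $9^{4n}$ pairs $(W,W')$, and $2\cdot9^{4n}<e^{10n}$. With probability greater than $1-\beta$, no pair exceeds the threshold. In that case \eqref{eq:net} gives $\|Y_W-W\|\le1/(10r)$ for every $W\in\cW$. Each $Z\in\cZ$ is orthogonal to each $Y_W$, so a second use of \eqref{eq:net} gives
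\[
\|Z\|\le2\max_{W\in\cW}|\ip{W-Y_W}Z|\le\frac{\|Z\|_1}{5r}.
\]
This is \eqref{eq:flat}.

\medskip\noindent\emph{Step 3: the triangle inequality.}
Let $P$ be the orthogonal projection onto the range of $H$, and let $Q=I-P$. The matrix $Z_0:=Z-QZQ=PZ+QZP$ is a sum of two matrices of rank at most $r$ and spectral norm at most $\|Z\|$. So $\|Z_0\|_1\le2r\|Z\|$. Since $H$ and $QZQ$ occupy complementary diagonal blocks, their trace norms add. Therefore
\[
\|H+Z\|_1\ge\|H\|_1+\|QZQ\|_1-\|Z_0\|_1\ge\|H\|_1+\|Z\|_1-2\|Z_0\|_1\ge\|H\|_1+(5r-4r)\|Z\|. \qedhere
\]
\end{proof}

Once the Hessians are recovered, only sampling error remains. We measure the error of a pair $(\g,B)$ at a point $\x$ by
\[
\varepsilon(\x,\g,B):=\max\bigg\{\sqrt{\frac{\|\g-\nabla F(\x)\|}{L_2}},\ \frac{\|B-\nabla^2F(\x)\|}{L_2}\bigg\}.
\]

\begin{lemma}\label{lem:moment}
Fix $\x$. Let $\bar\g$ be the average of $m_1$ independent copies of $\nabla f(\x;\xi)$, and let $\bar H$ be the average of $m_2$ independent copies of $\nabla^2f(\x;\xi)$. Then
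\[
\E\,\varepsilon(\x,\bar\g,\bar H)^4\le\frac{\sigma_1^2}{L_2^2m_1}+\frac{192\,r^2\tau_2^4}{L_2^4m_2^2}.
\]
\end{lemma}

\begin{proof}
Bound the fourth power of the maximum by the sum of the fourth powers. The first term comes from $\E\|\bar\g-\nabla F(\x)\|^2\le\sigma_1^2/m_1$. For the second, let $D_i$ be the $i$-th sampled Hessian minus an independent copy. The $D_i$ are independent, centered and of rank at most $2r$, so $\E\|D_i\|_F^4\le(2r)^2(2\tau_2)^4$. Jensen's inequality, applied to the copies, gives
\[
\E\|\bar H-\nabla^2F(\x)\|^4\le\frac1{m_2^4}\E\Big\|\sum_iD_i\Big\|_F^4=\frac1{m_2^4}\sum_{i,j,k,l}\E\big[\ip{D_i}{D_j}\ip{D_k}{D_l}\big].
\]
A term vanishes if some index occurs exactly once. At most $3m_2^2$ terms remain. By H\"older's inequality, each is at most $\E\|D_1\|_F^4\le64r^2\tau_2^4$.
\end{proof}

\subsection{Convergence Analysis for Algorithm~\ref{alg}}

Put $\varepsilon_t:=\varepsilon(\x_t,\g_t,\wh H_t)$ and $d_t:=\|\s_t\|+\varepsilon_t$. The next lemma is deterministic.

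\begin{lemma}\label{lem:step}
If $\alpha=L_2$, then
\begin{gather}
\|\nabla F(\x_{t+1})\|\le L_2d_t^2,\qquad-\lambda_{\min}(\nabla^2F(\x_{t+1}))\le2L_2d_t, \label{eq:stationary}\\
d_t^3\le\frac{36}{L_2}\big(F(\x_t)-F(\x_{t+1})\big)+(9\varepsilon_t)^3. \label{eq:descent}
\end{gather}
\end{lemma}

\begin{proof}
Drop the index $t$ and let $\rho=\|\s\|$. The function $\|\cdot\|^3/6$ is twice continuously differentiable. Its Hessian at $\s$ is $\frac12(\rho I+\s\s^\top/\rho)\preceq\rho I$, read as $0$ if $\s=0$. The conditions $\nabla\psi(\s)=0$, $\nabla^2\psi(\s)\succeq0$ and $\psi(\s)\le\psi(-\s)$ give, in this order,
\[
\g+\wh H\s=-\tfrac{L_2}2\rho\,\s,\qquad\wh H\succeq-L_2\rho I,\qquad\ip\g\s\le0.
\]
The Hessian of $F$ is $L_2$-Lipschitz. By Taylor's theorem and the first two conditions,
\begin{align*}
\|\nabla F(\x+\s)\|&\le\|\g+\wh H\s\|+L_2\big(\varepsilon^2+\varepsilon\rho+\tfrac12\rho^2\big)=L_2(\rho^2+\varepsilon\rho+\varepsilon^2)\le L_2d^2,\\
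\nabla^2F(\x+\s)&\succeq\wh H-L_2(\varepsilon+\rho)I\succeq-2L_2d\,I.
\end{align*}
This proves \eqref{eq:stationary}. The first and third conditions give $\psi(\s)=\frac12\ip\g\s-\frac{L_2}{12}\rho^3\le-\frac{L_2}{12}\rho^3$. By Taylor's theorem again,
\[
\frac{F(\x+\s)-F(\x)}{L_2}\le\frac{\psi(\s)}{L_2}+\varepsilon^2\rho+\frac{\varepsilon\rho^2}2
\le-\frac{\rho^3}{12}+\frac{\varepsilon d^2}2
\le\frac{9\varepsilon d^2-d^3}{12}
\le\frac{(9\varepsilon)^3-d^3}{36}.
\]
The third inequality uses $d^3-\rho^3\le3\varepsilon d^2$. The fourth is the AM--GM inequality $9\varepsilon d^2\le\frac13\big((9\varepsilon)^3+2d^3\big)$. This proves \eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw all directions in advance. Let $\cE$ be the event that each of the $Tm_2$ families of $M$ measurement matrices satisfies \eqref{eq:flat}. Theorem~\ref{thm:recovery}, applied with $\beta/(Tm_2)$, gives $\Pr(\cE)>1-\beta$. On $\cE$ every sampled Hessian is recovered, so $\g_t$ and $\wh H_t$ are exact batch averages.

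Condition on all directions and on the data indices drawn before step $t$. This determines $\x_t$ and whether $\cE$ occurs, and it leaves the law of the indices of step $t$ unchanged. With $h:=\sqrt{\eta/L_2}$, Lemma~\ref{lem:moment} and \eqref{eq:para} therefore give
\begin{align}
\E[\varepsilon_t^4\mid\cE]\le\Big(\frac1K+\frac{192}{K^2}\Big)h^4\le\Big(\frac h{36}\Big)^4. \label{eq:fourth}
\end{align}
In particular,
\begin{align}
\E[\varepsilon_t^3\mid\cE]\le(h/18)^3. \label{eq:third}
\end{align}
Average \eqref{eq:descent} over $t$, use $F(\x_T)\ge F^*$, and then take expectations:
\[
\E[d_R^3\mid\cE]\le\frac{36\,(F(\x_0)-F^*)}{L_2T}+\frac{h^3}8\le\frac{h^3}4+\frac{h^3}8\le\Big(\frac{3h}4\Big)^3.
\]
By \eqref{eq:stationary} and Jensen's inequality,
\[
\E\big[\|\nabla F(\x_{R+1})\|\,\big|\,\cE\big]\le L_2\Big(\frac{3h}4\Big)^2\le\eta,\qquad
-\E\big[\lambda_{\min}(\nabla^2F(\x_{R+1}))\,\big|\,\cE\big]\le2L_2\cdot\frac{3h}4=\frac32\sqrt{L_2\eta}.
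\]
Together these are \eqref{eq:goal}.
\end{proof}

\begin{remark}
The conditioning above needs $\cE$ to be independent of the data indices. \citet{liu} condition on recovery of the Hessians that the algorithm actually meets, and the definition of that event involves the indices. Property \eqref{eq:flat} mentions no Hessian, so for our event the independence is automatic.
\end{remark}

\section{Conclusion}

We have answered \textbf{(Q)} by proving the convergence theorem of \citet{liu} from a net of the sphere, a scalar Chernoff bound, a fourth-moment computation and Taylor's theorem. The main saving comes from identity \eqref{eq:identity}. It confines the probabilistic part of the recovery proof to rank-one matrices, and the rank $r$ enters that part only through the accuracy required.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2021)]{abbc}
Agarwal, N., Boumal, N., Bullins, B., and Cartis, C. (2021).
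Adaptive regularization with cubics on manifolds.
\emph{Mathematical Programming}, 188.

\bibitem[Cai and Zhang(2015)]{cai}
Cai, T.~T. and Zhang, A. (2015).
ROP: Matrix recovery via rank-one projections.
\emph{The Annals of Statistics}, 43(1):102--138.

\bibitem[Cand\`es and Li(2014)]{cl}
Cand\`es, E.~J. and Li, X. (2014).
Solving quadratic equations via PhaseLift when there are about as many equations as unknowns.
\emph{Foundations of Computational Mathematics}, 14.

\bibitem[Chayti et~al.(2023)]{chayti}
Chayti, E.~M., Jaggi, M., and Doikov, N. (2023).
Unified convergence theory of stochastic and variance-reduced cubic Newton methods.
arXiv:2302.11962.

\bibitem[Foucart and Subramanian(2018)]{fs}
Foucart, S. and Subramanian, S. (2018).
Iterative hard thresholding for low-rank recovery from rank-one projections.
arXiv:1810.11749.

\bibitem[Juditsky et~al.(2012)]{jkn}
Juditsky, A., K{\i}l{\i}n\c{c}-Karzan, F., and Nemirovski, A. (2012).
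On unified view of nullspace-type conditions for recoveries associated with general sparsity structures.
arXiv:1207.1119.

\bibitem[Juditsky and Nemirovski(2011)]{jn}
Juditsky, A. and Nemirovski, A. (2011).
On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization.
\emph{Mathematical Programming}, 127.

\bibitem[Kueng et~al.(2017)]{kueng}
Kueng, R., Rauhut, H., and Terstiege, U. (2017).
Low rank matrix recovery from rank one measurements.
\emph{Applied and Computational Harmonic Analysis}, 42. arXiv:1410.6913.

\bibitem[Liu et~al.(2024)]{liu}
Liu, Y., Peng, W., Wang, T., and Yu, J. (2024).
Zeroth-order stochastic cubic Newton method revisited.
arXiv:2410.22357.

\bibitem[Nesterov and Polyak(2006)]{np}
Nesterov, Y. and Polyak, B.~T. (2006).
Cubic regularization of Newton method and its global performance.
\emph{Mathematical Programming}, 108(1):177--205.

\bibitem[Plan and Vershynin(2013)]{pv}
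Plan, Y. and Vershynin, R. (2013).
Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach.
\emph{IEEE Transactions on Information Theory}, 59(1).

\bibitem[Recht et~al.(2010)]{rfp}
Recht, B., Fazel, M., and Parrilo, P.~A. (2010).
Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization.
\emph{SIAM Review}, 52(3):471--501.

\bibitem[Recht et~al.(2011)]{rxh}
Recht, B., Xu, W., and Hassibi, B. (2011).
Null space conditions and thresholds for rank minimization.
\emph{Mathematical Programming}, 127(1):175--202.

\bibitem[Wang et~al.(2024)]{wang}
Wang, T., Wang, Z., and Yu, J. (2024).
Zeroth-order low-rank Hessian estimation via matrix recovery.
arXiv:2402.05385.

\end{thebibliography}

\appendix

\section{Finite-difference Errors}\label{app:delta}

This appendix goes beyond the original theorem and is not used above. It removes the convention of Remark~\ref{rem:delta}.

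\begin{proposition}
Fix parameters as in Theorem~\ref{thm:main}. There is a deterministic $\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$, the conclusion of Theorem~\ref{thm:main} holds for Algorithm~\ref{alg} run with actual finite differences.
\end{proposition}

\begin{proof}
By Taylor's theorem, $\g_t$ is within $\sqrt n\,L_2\delta^2/6$ of the exact batch gradient, and $|b_j-\ip{A_j}H|\le\frac43L_2\delta\|A_j\|^{3/2}$ under either option.

For one family of measurements, define $\cA:V\to\R^M$ by $\cA X=(\ip{A_j}X)_j$. Let $\Delta:=\cA^+(\mathbf b-\cA H)$, where $\cA^+$ is the pseudoinverse and $\mathbf b=(b_j)_j$. Then $\|\Delta\|_1\le\kappa L_2\delta$ for a finite $\kappa$ that depends only on the directions. The constraint in \eqref{eq:program} is the normal equation $\cA^*(\cA X-\mathbf b)=0$, so the feasible set is $H+\Delta+\cZ$. If \eqref{eq:flat} holds and $X=H+\Delta+Z$ is optimal, then \eqref{eq:sharp} gives
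\[
\|H\|_1+r\|Z\|-\|\Delta\|_1\le\|X\|_1\le\|H+\Delta\|_1\le\|H\|_1+\|\Delta\|_1 .
\]
Hence $\|Z\|\le2\|\Delta\|_1$ and $\|X-H\|\le3\kappa L_2\delta$.

Let $\cE'$ be the event that $\cE$ holds and that $\kappa\le\kappa_0$ for all $Tm_2$ families. Since $\Pr(\cE)>1-\beta$, we can fix $\kappa_0<\infty$ with $\Pr(\cE')>1-\beta$. Let $\bar\varepsilon_t$ be the error of the exact batch averages at $\x_t$. The event $\cE'$ depends only on the directions, so the argument for \eqref{eq:fourth} gives $\E[\bar\varepsilon_t^{\,4}\mid\cE']\le(h/36)^4$. On $\cE'$ we have
\[
\varepsilon_t\le\bar\varepsilon_t+(n^{1/4}+3\kappa_0)\,\delta .
\]
Take $\delta_0=h/\big(36(n^{1/4}+3\kappa_0)\big)$. Minkowski's inequality gives \eqref{eq:third} with $\cE'$ in place of $\cE$, and the rest of the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\end{document}
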